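# On monotonicity and the basic axioms for evaluation metrics: a reduction to pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Amigó and Mizzaro (2020) identify the basic axioms of classification, clustering, and ranking evaluation with monotonicity properties derived from measurement theory. We give a short, self-contained proof of this correspondence for finite document sets. It rests on one lemma: at the nominal and ordinal scale types, equivalence-oriented closeness of assignments is value-oriented closeness of their pairwise comparisons. The classification and clustering equivalences follow for all metrics and all system outputs. The ranking equivalence follows under the two conventions used in its original proof: outputs have no ties, and the metric is unchanged when documents of equal gold value are exchanged. We show that it is false if either convention is dropped, and we give a pairwise characterization that needs neither.

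**Keywords** Evaluation · Metrics · Axioms · Measurement theory · Pairwise comparisons

## 1 Introduction

Each of the main information access tasks has a basic axiom that says when a score must increase. A classifier must gain from correcting labels (Generalized Strict Monotonicity, GMON). A clustering must gain from correcting relationships between documents (Generalized Homogeneity/Completeness, GHC). A ranking must gain from putting two adjacent documents in the right order (Priority, PRI).

The central result of Amigó and Mizzaro (2020), AM from now on, is that these are instances of one requirement: an output that is closer to the gold standard deserves a higher score. Closeness may refer to the assigned values, which gives value-oriented monotonicity (VOM), or to the values up to a permissible transformation, which gives equivalence-oriented monotonicity (EOM). With N and O denoting the nominal and ordinal scale types, their Theorems 1–3 read

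$$\mathrm{VOM_N}\iff \mathrm{GMON},\qquad \mathrm{EOM_N}\iff \mathrm{GHC},\qquad \mathrm{EOM_O}\iff \mathrm{PRI}.$$

The first equivalence is immediate. The other two have long and separate proofs, because EOM alternates quantifiers over two infinite classes of assignments.

Our treatment differs in three respects. First, we eliminate these quantifiers before considering any axiom, and we do so for non-strict closeness only, since the strict version then follows formally. Second, the clustering theorem becomes the classification theorem applied to pairs of documents. One paragraph, with no case analysis, replaces the seven sub-arguments of the original proof. Third, the reduction shows which hypotheses the ranking theorem needs. AM's proof uses two conventions that their statement omits. We prove the theorem under the same conventions and show that neither can be removed.

Sect. 2 reviews earlier work. Sect. 3 gives the definitions and the reduction, Sect. 4 states the theorems, and Sect. 5 concludes. All proofs are in Appendix A, and none of them relies on a result of AM.

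## 2 Related work

### 2.1 Classification and clustering axiomatics

GMON is AM's generalization of an axiom of Sebastiani (2015), and GHC is their generalization of two constraints of Amigó et al. (2009). Describing a clustering by its pairs is classical (Mirkin and Chernyi 1970; Rand 1971). Gösgens et al. (2021) call the premise of GHC a consistent improvement and characterize it by sequences of splits and merges. Their result does not concern closeness up to permissible transformations.

### 2.2 Ranking axiomatics

PRI is due to Amigó et al. (2013), and related swapping axioms appear in Moffat (2013) and Ferrante et al. (2015). The description of a ranking with ties by a matrix of signs is that of Kemeny and Snell (1962); see also Mirkin and Fenner (2016).

### 2.3 Proof techniques

The only earlier proofs of the three equivalences that we know are AM's. We keep two of their ideas: testing closeness with an assignment that matches the gold on two documents, and joining two rankings by a chain of swaps. Our chain is the usual sorting by adjacent exchanges (Knuth 1973). Formula (6) below adapts the extension formula of McShane (1934), an envelope of translates of a single function.

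## 3 Measurement theory and closeness

### 3.1 Definitions

The definitions in this subsection are AM's. Throughout the paper, $\mathcal D$ is a finite set of documents. An *assignment* is a function $\mathcal D\to\mathbb R$. System outputs $\sigma,\sigma'$ and golds $\alpha$ are assignments, and a *metric* is any real function $\mathcal M(\sigma,\alpha)$.

The *permissible transformations* $\mathcal F_T$ are the bijections of $\mathbb R$ for $T=\mathrm N$, and the strictly increasing functions $\mathbb R\to\mathbb R$ for $T=\mathrm O$. The equivalence class of $\sigma$ is $[\sigma]_T=\{f\circ\sigma : f\in\mathcal F_T\}$.

**Definition 1** (*Closeness of values*) For $x,y,r\in\mathbb R$, write $x\preceq_T^r y$ if $|f(x)-f(r)|\le|f(y)-f(r)|$ for some $f\in\mathcal F_T$.

**Definition 2** (*Closeness of assignments*) Value-oriented and equivalence-oriented closeness are, respectively,

$$\sigma\trianglelefteq_T^\alpha\sigma'\iff \forall d\in\mathcal D:\ \sigma(d)\preceq_T^{\alpha(d)}\sigma'(d),$$

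$$\sigma\sqsubseteq_T^\alpha\sigma'\iff \forall\tau\in[\sigma']_T\ \exists\omega\in[\sigma]_T:\ \omega\trianglelefteq_T^\alpha\tau.$$

The strict versions $\triangleleft_T^\alpha$ and $\sqsubset_T^\alpha$ mean that the relation holds, and fails when $\sigma$ and $\sigma'$ are interchanged.

**Definition 3** (*Monotonicity*) A metric satisfies $\mathrm{VOM}_T$ if $\mathcal M(\sigma,\alpha)>\mathcal M(\sigma',\alpha)$ whenever $\sigma\triangleleft_T^\alpha\sigma'$. It satisfies $\mathrm{EOM}_T$ if the same inequality holds whenever $\sigma\sqsubset_T^\alpha\sigma'$.

The next lemma restates part of AM's Lemma 1 in a convenient form. We reprove it.

**Lemma 1** (Closeness without transformations) *For all $x,y,r\in\mathbb R$,*

$$x\preceq_{\mathrm N}^r y\iff (y=r\Rightarrow x=r),\tag{1}$$

$$x\preceq_{\mathrm O}^r y\iff (y\le r\Rightarrow x\ge y)\ \text{and}\ (y\ge r\Rightarrow x\le y).\tag{2}$$

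### 3.2 From documents to pairs

**Definition 4** (*Pairwise comparisons*) For an assignment $\sigma$, define an assignment $\partial_T\sigma$ on $\mathcal D\times\mathcal D$ by

$$\partial_{\mathrm O}\sigma(d,e)=\operatorname{sgn}\big(\sigma(d)-\sigma(e)\big),\qquad \partial_{\mathrm N}\sigma=|\partial_{\mathrm O}\sigma|.$$

We write $\partial$ when the scale type is clear. Equivalent assignments have the same pairwise comparisons.

**Lemma 2** (Reduction to pairs) *For $T\in\{\mathrm N,\mathrm O\}$ and all assignments $\alpha,\sigma,\sigma'$,*

$$\sigma\sqsubseteq_T^\alpha\sigma'\iff \partial\sigma\trianglelefteq_T^{\partial\alpha}\partial\sigma'.\tag{3}$$

*Consequently, $\sigma\sqsubset_T^\alpha\sigma'$ if and only if $\partial\sigma\triangleleft_T^{\partial\alpha}\partial\sigma'$.*

### 3.3 An example

Table 1 shows three assignments. On the listed pairs, their comparisons are the same at both scale types.

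**Table 1** Three assignments and their pairwise comparisons

| | $d_1$ | $d_2$ | $d_3$ | $(d_2,d_1)$ | $(d_3,d_1)$ | $(d_3,d_2)$ |
|---|---|---|---|---|---|---|
| $\alpha$ | 1 | 1 | 2 | 0 | 1 | 1 |
| $\sigma$ | 7 | 8 | 9 | 1 | 1 | 1 |
| $\sigma'$ | 4 | 5 | 5 | 1 | 1 | 0 |

The comparisons of the two outputs differ only in the last column, where $\sigma$ agrees with the gold. Hence $\sigma\sqsubset_T^\alpha\sigma'$ at both scale types, and no transformation has to be examined.

## 4 Basic axioms and monotonicity

### 4.1 Classification: GMON and VOM at the nominal scale type

A document $d$ is *correct* for $\sigma$ if $\sigma(d)=\alpha(d)$.

**Axiom 1** (GMON) *If the documents correct for $\sigma'$ form a proper subset of those correct for $\sigma$, then $\mathcal M(\sigma,\alpha)>\mathcal M(\sigma',\alpha)$.*

**Theorem 1** (Classification) *A metric satisfies $\mathrm{VOM_N}$ if and only if it satisfies GMON.*

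### 4.2 Clustering: GHC and EOM at the nominal scale type

A pair $(d,e)$ is *correct* for $\sigma$ if $\sigma(d)=\sigma(e)$ and $\alpha(d)=\alpha(e)$ are both true or both false. In the following axiom, the inclusion is AM's Formula (27) and its strictness is their Formula (28).

**Axiom 2** (GHC) *If the pairs correct for $\sigma'$ form a proper subset of those correct for $\sigma$, then $\mathcal M(\sigma,\alpha)>\mathcal M(\sigma',\alpha)$.*

**Theorem 2** (Clustering) *A metric satisfies $\mathrm{EOM_N}$ if and only if it satisfies GHC.*

### 4.3 Ranking: PRI and EOM at the ordinal scale type

**Axiom 3** (PRI) *Suppose that $\alpha(d)>\alpha(e)$, $\sigma(d)>\sigma(e)$ and $\sigma'(d)<\sigma'(e)$, and that $\partial_{\mathrm O}\sigma=\partial_{\mathrm O}\sigma'$ on all pairs other than $(d,e)$ and $(e,d)$. Then $\mathcal M(\sigma,\alpha)>\mathcal M(\sigma',\alpha)$.*

The premise describes a swap of two contiguous documents that leaves all other comparisons unchanged.¹

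Call an output a *ranking* if it has no ties. Call a metric *neutral* if $\mathcal M(\sigma,\alpha)$ is unchanged when the values $\sigma(d)$ and $\sigma(e)$ are exchanged for two documents with $\alpha(d)=\alpha(e)$. AM's proof of their Theorem 3 treats outputs as rankings and invokes neutrality in its opening step. We make both conventions explicit. The gold may have ties.

**Theorem 3** (Ranking)

*(a) $\mathrm{EOM_O}$ implies PRI, for every metric and with ties allowed.*

*(b) If system outputs are restricted to rankings, a neutral metric satisfies $\mathrm{EOM_O}$ if and only if it satisfies PRI.*

Without the conventions, the ordinal counterpart of GHC is the following.

**Corollary 1** (Ranking with ties) *For arbitrary outputs, a metric satisfies $\mathrm{EOM_O}$ if and only if $\mathcal M(\sigma,\alpha)>\mathcal M(\sigma',\alpha)$ whenever*

$$|\partial_{\mathrm O}\sigma-\partial_{\mathrm O}\alpha|\le|\partial_{\mathrm O}\sigma'-\partial_{\mathrm O}\alpha|$$

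*holds on all pairs, strictly on at least one.*

**Proposition 1** (Both conventions are needed) *Theorem 3(b) becomes false if outputs may have ties. It also becomes false if neutrality is dropped.*

¹ We read "$k,l\ne i,j$" in AM's Formula (29) as $\{k,l\}\ne\{i,j\}$, in agreement with their description of the axiom as a swap. If it exempted every pair containing $d_i$ or $d_j$, no metric on three documents could satisfy the axiom: for $\alpha=(3,2,1)$, each of the outputs $(1,3,2)$ and $(3,1,2)$ would have to outscore the other.

## 5 Conclusions

### 5.1 Summary

At the nominal and ordinal scale types, AM's two kinds of closeness are one relation, applied either to documents or to pairs. This turns the classification theorem into the clustering theorem. Together with sorting by adjacent exchanges, it gives the ranking theorem for neutral metrics on outputs without ties.

### 5.2 Practical consequences

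At these two scale types, equivalence-oriented closeness can be decided with $O(|\mathcal D|^2)$ comparisons. A metric that accepts tied scores should be checked against Corollary 1, since PRI is not enough. For example, the negated Kemeny–Snell distance $-\frac12\sum_{d,e}|\partial_{\mathrm O}\sigma(d,e)-\partial_{\mathrm O}\alpha(d,e)|$ meets that condition directly.

### 5.3 Limits of this study

We do not treat the interval and ratio scale types, or AM's analysis of individual metrics. We do not prove their Theorem 3 for arbitrary metrics and outputs because, by Proposition 1, it is false in that generality.

## Appendix A: Proofs

**Proof of Lemma 1** If $x=y$, both sides of (1) and (2) hold. If $y=r$, they all say $x=r$, because permissible transformations are injective. So let $y\notin\{x,r\}$.

The right side of (1) holds. So does the left side: let $f$ exchange $y$ with a sufficiently large number and fix everything else.

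For (2), assume $y>r$ by symmetry. The right side then says $x<y$. If $x>y$, every $f\in\mathcal F_{\mathrm O}$ has $f(x)>f(y)>f(r)$, and the left side fails. If $x<y$, the left side holds: let $f$ add a large constant to all $t\ge y$ and fix all $t<y$. □

**Proof of Lemma 2** It suffices to prove (3). The strict version follows by applying (3) to both $(\sigma,\sigma')$ and $(\sigma',\sigma)$.

*Part A: the nominal scale type.* Say that $\sigma$ *fits* $S\subseteq\mathcal D$ if some member of $[\sigma]_{\mathrm N}$ equals $\alpha$ on $S$. By (1), the two sides of (3) say:

(i) $\sigma$ fits every set that $\sigma'$ fits;

(ii) $\partial\sigma=\partial\alpha$ on every pair on which $\partial\sigma'=\partial\alpha$.

An injection defined on finitely many reals extends to a bijection of $\mathbb R$. So $\sigma$ fits $S$ exactly when $\sigma(d)\mapsto\alpha(d)$, for $d\in S$, is well defined and injective. That is,

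$$\sigma\text{ fits }S\iff \partial\sigma=\partial\alpha\text{ on }S\times S,\tag{4}$$

and likewise for $\sigma'$. Hence (ii) implies (i), and (i) with $S=\{d,e\}$ implies (ii).

*Part B: the ordinal scale type.* Reversing a pair negates all its comparisons, which interchanges the two clauses of (2). The right side of (3) therefore says that, for all $d,e$,

$$\partial\sigma'(d,e)\le\partial\alpha(d,e)\ \Longrightarrow\ \partial\sigma(d,e)\ge\partial\sigma'(d,e).\tag{5}$$

For $\tau\in[\sigma']_{\mathrm O}$, put $L=\{d:\tau(d)\le\alpha(d)\}$ and $U=\{e:\tau(e)\ge\alpha(e)\}$. By (2), the relation $\omega\trianglelefteq_{\mathrm O}^\alpha\tau$ means that $\omega\ge\tau$ on $L$ and $\omega\le\tau$ on $U$.

Assume $\sigma\sqsubseteq_{\mathrm O}^\alpha\sigma'$. To check (5) we may suppose $0\le\partial\sigma'(d,e)\le\partial\alpha(d,e)$. An increasing affine map of $\sigma'$ gives a $\tau$ with $\tau(d)=\alpha(d)$ and, if $\sigma'(d)>\sigma'(e)$, also $\tau(e)=\alpha(e)$. If instead $\sigma'(d)=\sigma'(e)$, then $\tau(e)=\alpha(d)\ge\alpha(e)$. In both cases $d\in L$ and $e\in U$, so some $\omega\in[\sigma]_{\mathrm O}$ has $\omega(d)-\omega(e)\ge\tau(d)-\tau(e)$. Taking signs gives (5).

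Conversely, assume (5) and fix $\tau\in[\sigma']_{\mathrm O}$. If $U$ is empty, take $\omega=\sigma+K$ with $K$ large. Otherwise, for $d\in L$ and $e\in U$, write $s=\sigma(d)-\sigma(e)$ and $t=\tau(d)-\tau(e)$. Since $t\le\alpha(d)-\alpha(e)$, (5) gives $\operatorname{sgn}s\ge\operatorname{sgn}t$.

Let $h(x)=Kx$ for $x\ge0$ and $h(x)=x/K$ for $x<0$. Then $h(s)\ge t$ for all large $K>0$: this is clear if $s>0$, while $s=0$ forces $t\le0$, and $s<0$ forces $t<0$. Choose one $K$ that works for the finitely many pairs in $L\times U$, and set

$$f(x)=\min_{e\in U}\big[\tau(e)+h(x-\sigma(e))\big].\tag{6}$$

As a finite minimum of strictly increasing functions, $f$ is strictly increasing. Put $\omega=f\circ\sigma$. For $e\in U$, the term indexed by $e$ gives $\omega(e)\le\tau(e)$. For $d\in L$, every term at $x=\sigma(d)$ is at least $\tau(d)$ by the choice of $K$, so $\omega(d)\ge\tau(d)$. Thus $\omega\trianglelefteq_{\mathrm O}^\alpha\tau$. □

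**Proof of Theorem 1** By (1), $\sigma\trianglelefteq_{\mathrm N}^\alpha\sigma'$ says that the documents correct for $\sigma'$ are among those correct for $\sigma$. So $\sigma\triangleleft_{\mathrm N}^\alpha\sigma'$ says that this inclusion is proper, which is the premise of GMON. □

**Proof of Theorem 2** A pair is correct for $\sigma$ exactly when $\partial_{\mathrm N}\sigma=\partial_{\mathrm N}\alpha$ on it. By the previous proof, applied to $\mathcal D\times\mathcal D$, the premise of GHC is $\partial\sigma\triangleleft_{\mathrm N}^{\partial\alpha}\partial\sigma'$. By Lemma 2, this is $\sigma\sqsubset_{\mathrm N}^\alpha\sigma'$. □

**Proof of Theorem 3** (a) Under the premise of PRI, $\partial\sigma$ and $\partial\sigma'$ differ only on $(d,e)$ and $(e,d)$, where $\partial\sigma=\partial\alpha$. So $\partial\sigma\triangleleft_{\mathrm O}^{\partial\alpha}\partial\sigma'$, and Lemma 2 gives $\sigma\sqsubset_{\mathrm O}^\alpha\sigma'$. This argument also proves the "only if" direction of (b).

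(b) Put $C(\sigma)=\{(d,e):\alpha(d)>\alpha(e),\ \sigma(d)>\sigma(e)\}$. For rankings, (5) can fail only where $\partial\sigma'=\partial\alpha=1$, so it says $C(\sigma')\subseteq C(\sigma)$. By Lemma 2,

$$\sigma\sqsubset_{\mathrm O}^\alpha\sigma'\iff C(\sigma')\subsetneq C(\sigma).\tag{7}$$

Let $\mathcal M$ be neutral and satisfy PRI, and let $C(\sigma')\subsetneq C(\sigma)$. Start from $\sigma'$. As long as the current order differs from that of $\sigma$, some two adjacent documents are in the order opposite to $\sigma$; exchange their values. An exchange affects no other pair. So each pair on which $\sigma'$ and $\sigma$ disagree is exchanged exactly once, and no other pair is exchanged.

Consider the exchange that lifts $d$ above $e$. We cannot have $\alpha(d)<\alpha(e)$, since $(e,d)$ would then lie in $C(\sigma')\setminus C(\sigma)$. If $\alpha(d)=\alpha(e)$, the score is unchanged by neutrality. If $\alpha(d)>\alpha(e)$, it increases by PRI, and this happens at least once because the inclusion is proper.

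The premise of PRI depends only on orders. So, as part of one increasing step, we may also replace the numerical values by those of $\sigma$, keeping the new order. The process then ends at $\sigma$ itself, and $\mathcal M(\sigma,\alpha)>\mathcal M(\sigma',\alpha)$. □

**Proof of Corollary 1** For $x,y,r\in\{-1,0,1\}$, condition (2) reads $x\ge y$ if $r=1$, $x\le y$ if $r=-1$, and $|x|\le|y|$ if $r=0$. In each case it is $|x-r|\le|y-r|$. Now apply Lemma 2. □

**Proof of Proposition 1** Define $C(\sigma)$ as above for any output. The metric $\mathcal M_1(\sigma,\alpha)=|C(\sigma)|$ is neutral. It satisfies PRI, because the swap adds exactly one pair to $C$. For $\alpha=(1,0)$, $\sigma=(0,0)$ and $\sigma'=(0,1)$, Corollary 1 shows that $\mathrm{EOM_O}$ requires a higher score for $\sigma$. Both scores are $0$.

On three documents, let $\mathcal M_2=\mathcal M_1+3$ if $\alpha(d_1)=\alpha(d_2)$ and $\sigma(d_1)>\sigma(d_2)$, and let $\mathcal M_2=\mathcal M_1$ otherwise. The swap in PRI never changes the comparison of two documents of equal gold value, so $\mathcal M_2$ satisfies PRI. Take $\alpha=(1,1,0)$ and the rankings $\sigma=(2,3,1)$ and $\sigma'=(2,1,3)$. Then $C(\sigma')$ is empty and $|C(\sigma)|=2$, so $\sigma\sqsubset_{\mathrm O}^\alpha\sigma'$ by (7). But $\mathcal M_2(\sigma,\alpha)=2<3=\mathcal M_2(\sigma',\alpha)$. □
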